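\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\F{\mathcal{F}}
\def\Sm{\mathcal{S}}
\def\bb{\mathfrak{b}}
\def\cc{\mathfrak{c}}
\def\nonM{\operatorname{non}(\mathcal{M})}
\def\dens{\operatorname{dens}}
\def\cl{\operatorname{cl}}
\def\av{\operatorname{av}}
\def\tto{\rightrightarrows}
\newcommand{\claim}[2]{\par\medskip\noindent\textbf{Claim #1:} \emph{#2}\par\noindent\emph{Proof of Claim #1}: }

\title{Convex sets as minimizers of smooth convex functions\\ in nonseparable spaces}
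\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a superreflexive Banach space whose density is not $\aleph_1$. We prove that every nonempty closed convex subset of $X$ is the set of minimizers of a $C^\infty$ convex function with derivatives bounded on bounded sets if and only if the density of $X$ is smaller than the bounding number $\bb$. The condition is also sufficient for density $\aleph_1$. Moreover, the Hilbert space of density continuum contains a closed convex cone which is not the set of minimizers of any twice differentiable convex function, and the validity of the Azagra--Ferrera theorem in $\ell_2(\omega_1)$ is independent of ZFC. In contrast, for $p>1$, the set of $p$-integrable selections of a convex-valued measurable multifunction has a smooth convex representation over every finite measure space.
\end{abstract}

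\section{Introduction}

A convex constraint is easiest to handle when it is given by a single smooth convex function. Azagra and Ferrera \cite{AF} showed that such a description always exists in a separable Banach space: each nonempty closed convex set is the set of minimizers of a $C^\infty$ convex function. They deduced smooth approximations of convex sets and functions. Garrido, P\'erez-Aros and Vilches \cite{GPV} extended the representation to random multifunctions with values in separable spaces. Both proofs write a convex set as a countable intersection of half-spaces (see \cite{BV} for a study of such sets). In a nonseparable reflexive space not even a point has this form.

Both papers also note that the conclusion can fail without separability. By a result of H\'ajek \cite{Ha}, a point of $c_0(\Gamma)$, with $\Gamma$ uncountable, is not the set of minimizers of a $C^2$ function. That example reflects a shortage of smooth functions on $c_0(\Gamma)$, and it does not apply to Hilbert spaces or to reflexive $L^p$ spaces. In a Hilbert space the squared distance represents every closed convex set with class $C^{1,1}$. To our knowledge, it was not known for any nonseparable Hilbert space whether class $C^2$ can always be reached.

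In this paper we show that, for superreflexive spaces, the answer is governed by the bounding number $\bb$, a cardinal between $\aleph_1$ and the continuum $\cc$. All closed convex sets have a $C^\infty$ convex representation, with derivatives bounded on bounded sets, exactly when the density of the space is smaller than $\bb$. The only possible exception occurs when both cardinals equal $\aleph_1$ (Theorem \ref{main}). In Hilbert spaces of density at least $\cc$, the representation already fails at order two, with no bound on the derivatives (Theorem \ref{hilbert}). These are theorems of ZFC, the usual axioms of set theory. They imply that ZFC does not decide the problem for $\ell_2(\omega_1)$ (Corollary \ref{independence}). An earlier independence result in smooth analysis, on smooth surjections from $c_0(\omega_1)$, can be found in \cite{GHM}.

Section \ref{prelim} fixes the notation and lists the results that we quote. Section \ref{positive} states the main theorem and constructs the smooth representations, and Section \ref{negative} constructs the counterexamples. In Section \ref{selections} we represent sets of integrable selections with no restriction on the density, which gives a corrected form of \cite[Theorem 5.1]{GPV}. Section \ref{examples} contains two examples from optimization, and the last section describes what remains open.

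\section{Mathematical preliminaries}\label{prelim}

All Banach spaces are real, $\B$ is the closed unit ball and $\N=\{1,2,\dots\}$. We write $|A|$ for the cardinality of a set $A$, and $\dens X$ for the least cardinality of a dense subset of $X$. If $X$ is reflexive, then $\dens X^*=\dens X$. The support function of $A\subset X^*$ is $\sigma_A(x):=\sup_{v\in A}\langle v,x\rangle$.

Derivatives are taken in the sense of Fr\'echet. We denote by $\Sm(X)$ the set of $C^\infty$ convex functions $g\colon X\to\R$ such that $D^mg$ is bounded on bounded sets for every $m\ge0$. We fix a nondecreasing $C^\infty$ convex function $\theta\colon\R\to[0,+\infty)$ with $\theta^{-1}(0)=(-\infty,0]$ and $\theta(1)=1$. The next lemma is the summation argument of \cite{AF}.

\begin{lemma}\label{sum}
If $g_j\in\Sm(X)$ for $j\in\N$, then $\{x\in X: g_j(x)\le0\text{ for all }j\}$ is the zero set of a nonnegative function in $\Sm(X)$.
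\end{lemma}
\begin{proof}
Choose $\varepsilon_j>0$ with $\varepsilon_j\|D^m(\theta\circ g_j)\|\le2^{-j}$ on $j\B$ for $0\le m\le j$, and take $\sum_j\varepsilon_j\,\theta\circ g_j$.
\end{proof}

A Banach space is \emph{superreflexive} if it has an equivalent uniformly convex norm. A finite sequence $y_1,\dots,y_n$ is \emph{monotone} if $\|\sum_{i\le j}t_iy_i\|\le\|\sum_{i\le n}t_iy_i\|$ for all $j\le n$ and all scalars $t_i$.

\begin{proposition}\label{super}
Let $X$ be superreflexive. There are an integer $q\ge2$ and a constant $K\ge1$ such that:
\begin{enumerate}[label=\roman*)]
\item $\sum_i\|y_i\|^q\le K\|\sum_iy_i\|^q$ for every monotone finite sequence in $X$.
\item There is a one-to-one bounded linear operator $T\colon X\to\ell_q(\Gamma)$ for some set $\Gamma$.
\end{enumerate}
\end{proposition}

Assertion i) is the Gurarii--James inequality (see \cite{Ja}). Assertion ii) goes back to \cite{JTZ}, and it follows from i) by induction on the density of closed subspaces of $X$. Indeed, it is clear for separable subspaces. On a nonseparable one, take a projectional resolution of the identity $(P_\alpha)$ (see \cite[Chapter VI]{DGZ}) and one-to-one operators $T_\alpha$, of norm at most $1$, on the ranges of $P_{\alpha+1}-P_\alpha$. Then set $Tx:=(T_\alpha(P_{\alpha+1}-P_\alpha)x)_\alpha$.

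A set $\mathcal U\subset\N^\N$ is \emph{unbounded} if for every $b\in\N^\N$ there is $u\in\mathcal U$ with $u(k)>b(k)$ for infinitely many $k$. The \emph{bounding number} $\bb$ is the least cardinality of an unbounded set. The least cardinality of a nonmeager subset of $\R$, or equivalently of $\ell_2$, is denoted by $\nonM$. The cardinal $\bb$ is regular, and
\[
\aleph_1\le\bb\le\nonM\le\cc .
\]
Martin's axiom implies $\bb=\cc$, and it is relatively consistent with both $\cc=\aleph_1$ and $\cc>\aleph_1$. We refer to \cite{Bl} for these facts.

Let $\lambda$ be an uncountable regular cardinal. A \emph{club} is a closed unbounded subset of $\lambda$. An intersection of fewer than $\lambda$ clubs is a club. A \emph{ladder} is a strictly increasing sequence $(\gamma_i)_{i\in\N}$ in $\lambda$. A set of ladders is \emph{guessing} if every club contains all the terms of one of them. We use the following consequence of Shelah's club guessing theorem (see \cite[Chapter III]{Sh} or \cite[Section 2]{AM}).

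\begin{proposition}[Club guessing]\label{guess}
For every regular cardinal $\lambda\ge\aleph_2$ there is a guessing set of ladders in $\lambda$ of cardinality $\lambda$.
\end{proposition}

\section{Convex sets as minimizers of smooth convex functions}\label{positive}

We begin by naming the property under study.

\begin{definition}[representable set]
A nonempty set $C\subset X$ is \emph{representable} if it is the set of minimizers of a function in $\Sm(X)$.
\end{definition}

Our main result reads as follows.

\begin{theorem}\label{main}
Let $X$ be a superreflexive Banach space and consider the following assertions.
\begin{enumerate}[label=(\alph*)]
\item $\dens X<\bb$.
\item Every proper lower semicontinuous convex function $f\colon X\to\R\cup\{+\infty\}$ is the pointwise limit of a nondecreasing sequence in $\Sm(X)$.
\item Every nonempty closed convex subset of $X$ is representable.
\item Every closed convex cone in $X$ is representable.
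\end{enumerate}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). The four assertions are equivalent, except possibly when $\dens X=\bb=\aleph_1$.
\end{theorem}

To prove that (a) implies (b), we have to smooth suprema of uncountably many affine functions. We first do so for families in which only boundedly many members are nearly maximal at each point. We then show that fewer than $\bb$ functionals can be arranged into countably many such families by subtracting suitable constants.

Let $\F=(a_i)_{i\in I}$ be an infinite family of continuous affine functions on $X$, uniformly bounded on $\B$. Its members are always counted by their indices. The $k$-th largest value of $\F$ at $x$ is
\[
\F^{[k]}(x):=\sup_{J\subset I,\ |J|=k}\ \min_{i\in J}a_i(x).
\]

\begin{definition}[graded family]
A family $\F$ as above is \emph{graded} if for every $k\in\N$ there are $L\in\N$ and $\delta>0$ such that
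\begin{equation}\label{graded}
\big|\{i\in I: a_i(x)>\F^{[k]}(x)-\delta\}\big|\le L\quad\text{for all }x\in k\B .
\end{equation}
\end{definition}

Note that $i$ does not belong to the set in \eqref{graded} if $a_j(x)\ge a_i(x)+\delta$ for at least $k$ indices $j$.

The last step of the next proof, which defines a function implicitly from a locally finite sum, is a standard device of renorming theory (see, e.g., \cite{DFH,DGZ}). The repeated averages are what makes the sum locally finite here.

\begin{lemma}\label{smooth}
Let $\F=(a_i)_{i\in I}$ be a graded family on a Banach space $X$. Then there is $g\in\Sm(X)$ with $\sup_ia_i-1\le g\le\sup_ia_i$ on $X$.
\end{lemma}
\begin{proof}
For $M\in\N$, let $\av_M\F$ be the family of the means $a_F:=\frac1M\sum_{i\in F}a_i$, indexed by the sets $F\subset I$ with $|F|=M$.

\claim{1}{The family $\av_M\F$ is graded, and $(\av_M\F)^{[k]}\ge\F^{[M+k]}$ for all $k$.}
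The inequality holds because a set with $M+k$ elements has at least $k$ subsets with $M$ elements. Fix $k$, and let $L,\delta$ be given by \eqref{graded} for $M+k$. For $x\in k\B$, the set $I_x:=\{i:a_i(x)>\F^{[M+k]}(x)-\delta\}$ has at most $L$ elements. Choose $J\subset I$ with $|J|=M+k$ and $a_j(x)>\F^{[M+k]}(x)-\delta/2$ for all $j\in J$.

Suppose that $F$ contains some $i\notin I_x$. Replacing $i$ by any element of $J\setminus F$ increases $a_F(x)$ by at least $\delta/(2M)$, and $|J\setminus F|\ge k$. Hence $\av_M\F$ satisfies \eqref{graded} with the constants $2^L$ and $\delta/(2M)$.

\claim{2}{There are $L_n\in\N$ and $\delta_n\in(0,1]$ such that the families $\F_1:=\F$, $\F_{n+1}:=\av_{2L_n}\F_n$ and the functions $G_n:=\F_n^{[1]}$ have the following properties for all $x\in n\B$. At most $L_n$ members of $\F_1,\dots,\F_n$ exceed $G_n(x)-4\delta_n$ at $x$, and $G_{n+1}(x)\le G_n(x)-2\delta_n$.}
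Suppose that $\F_1,\dots,\F_n$ are defined, and put $k:=n+2L_1+\dots+2L_{n-1}$. By Claim 1, these families are graded and $G_n\ge\F_j^{[k]}$ for all $j\le n$. Applying \eqref{graded} to each of them, we obtain $L_n$ and $\delta_n$ with the first property. Among any $2L_n$ members of $\F_n$, at least half are at most $G_n(x)-4\delta_n$ at $x$, and the others are at most $G_n(x)$. This gives the second property.

\claim{3}{The lemma holds.}
Note that $G_1\ge G_2\ge\cdots$ on $X$. Define
\[
\Phi(x,t):=\sum_{j\in\N}\ \sum_{a\in\F_j}\theta\Big(\frac{a(x)-t}{\delta_j}\Big)\in[0,+\infty],\qquad g(x):=\inf\{t\in\R:\Phi(x,t)\le1\}.
\]
Since $\Phi$ is convex, so is $g$. We have $\Phi(x,G_1(x))=0$. Moreover, if $\Phi(x,t)\le1$, then all the arguments of $\theta$ are at most $1$. Therefore,
\begin{equation}\label{between}
G_n-\delta_n\le g\le G_1\quad\text{on }X,\text{ for all }n\in\N .
\end{equation}
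The case $n=1$ gives the required inequalities.

Consider the open set $U_n:=\{(x,t):\|x\|<n,\ t>G_n(x)-2\delta_n\}$. By Claim 2, the terms of $\Phi$ with $j>n$ vanish on $U_n$. All the affine functions involved have a common Lipschitz constant. Hence, again by Claim 2, each point of $U_n$ has a neighborhood on which all but at most $L_n$ terms vanish. For $j\le n$, the arguments of $\theta$ are uniformly bounded above on $U_n$. Thus $\Phi$ is $C^\infty$ on $U_n$, and each of its derivatives is bounded there.

Let $\|x\|<n$. By \eqref{between}, $(x,g(x))\in U_n$, and so $\Phi(x,g(x))=1$ by continuity. The convexity of $\theta$ gives $\theta'(s)\ge\theta(s)$ for $s\le1$. Since $\delta_j\le1$, we get
\[
-\partial_t\Phi(x,g(x))\ge\Phi(x,g(x))=1 .
\]
The function $g$ is continuous, being convex and locally bounded. By the implicit function theorem, it is $C^\infty$ and $Dg(x)=-D_x\Phi(x,g(x))/\partial_t\Phi(x,g(x))$. Repeated differentiation of this identity shows that each derivative of $g$ is bounded on $\{\|x\|<n\}$.
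\end{proof}

The following proposition is the central step of the paper. It places no restriction on the density of $X$.

\begin{proposition}\label{cover}
Let $X$ be superreflexive and let $V\subset X^*$ be nonempty and bounded, with $|V|<\bb$. Then there are sets $A_j\subset V$ and functions $g_j\in\Sm(X)$, $j\in\N$, such that
\[
V=\bigcup_{j\in\N}A_j\qquad\text{and}\qquad\sigma_{A_j}-2\le g_j\le\sigma_{A_j}\ \text{ on }X.
\]
\end{proposition}
\begin{proof}
Fix a well-ordering $\prec$ of $V$. Let $T$ be as in Proposition \ref{super} and put $f_\gamma(x):=(Tx)_\gamma$. These functionals separate the points of $X$. By reflexivity, their rational linear combinations are dense in $X^*$.

We proceed in five claims. The first is a variant of the lemma on representative families from combinatorics (see \cite{Mo}). In the second, the idea of comparing an element with the $\prec$-least elements that share some data with it is borrowed from \cite{HT}.

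\claim{1}{Let $(\Delta_w)_{w\in W}$ be a family of finite sets, and let $d\ge0$ and $k\ge1$ be integers. There is a finite set $N\subset W$ with the following property. If $|D|\le d$ and $D\cap\Delta_w=\emptyset$ for at least $k$ indices $w\in W$, then $D\cap\Delta_w=\emptyset$ for at least $k$ indices $w\in N$.}
We use induction on $d$. If $W$ is finite, take $N=W$. Otherwise, choose $N_0\subset W$ with $k$ elements and let $U:=\bigcup_{w\in N_0}\Delta_w$. For $d=0$ take $N=N_0$. For $d>0$ and $\gamma\in U$, let $N^\gamma$ be given by the case $d-1$ for the subfamily indexed by $\{w:\gamma\notin\Delta_w\}$. Put $N:=N_0\cup\bigcup_{\gamma\in U}N^\gamma$. If $D\cap U=\emptyset$, the indices in $N_0$ work. If $\gamma\in D\cap U$, apply the property of $N^\gamma$ to $D\setminus\{\gamma\}$.

\claim{2}{Let $k\in\N$, $\varepsilon>0$, and let $\chi$ be a map from $V$ into a countable set. There are a map $\tau\colon V\to\N$, finite sets $N(v)\subset\{w\prec v:\chi(w)=\chi(v)\}$ and integers $L(m)$ with the following property. For all $m\in\N$ and $x\in k\B$, all but at most $L(m)$ of the elements $v$ with $\tau(v)\le m$ satisfy $|\langle v-w,x\rangle|\le\varepsilon$ for at least $k$ elements $w\in N(v)$.}
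For each $v\in V$ choose $n\in\N$, rational numbers $r_1,\dots,r_n$ and indices $\gamma_1(v),\dots,\gamma_n(v)$ with
\[
\Big\|v-\sum_{i\le n}r_if_{\gamma_i(v)}\Big\|\le\frac{\varepsilon}{4k}.
\]
The tuple $(\chi(v),n,r_1,\dots,r_n)$ ranges over a countable set. Let $\tau(v)$ be its position in a fixed enumeration of that set. It suffices to define $N(v)$, and to bound the number of exceptions, on one fiber $E$ of $\tau$.

On $E$ the numbers $n,r_1,\dots,r_n$ are fixed. Take $\eta>0$ with $\eta\sum_i|r_i|\le\varepsilon/4$, and an integer $d\ge(k\|T\|/\eta)^q$. For $v,w\in E$, let $\Delta(v,w)$ be the union of the pairs $\{\gamma_i(v),\gamma_i(w)\}$ over those $i$ for which $\gamma_i(v)\ne\gamma_i(w)$. Let $N(v)$ be given by Claim 1 for the family $(\Delta(v,w))_{w\in E,\,w\prec v}$.

Let $x\in k\B$. The set $D:=\{\gamma:|f_\gamma(x)|>\eta\}$ has at most $d$ elements. Call the \emph{trace} of $v\in E$ the tuple obtained from $(\gamma_1(v),\dots,\gamma_n(v))$ by replacing each entry outside $D$ by the symbol $*$. There are at most $(d+1)^n$ traces. Two elements $v,w$ have the same trace if and only if $D\cap\Delta(v,w)=\emptyset$, and in that case
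\[
|\langle v-w,x\rangle|\le\frac\varepsilon2+2\eta\sum_i|r_i|\le\varepsilon .
\]
If $v$ is not among the first $k$ elements of $E$ with its trace, then it has $k$ predecessors with the same trace. By Claim 1, it has $k$ of them in $N(v)$. Hence $E$ contains at most $k(d+1)^n$ exceptions.

\medskip
For a finite or infinite sequence $s$ of positive integers, let $s|j$ be its initial segment of length $j$. Let $s^{+j}$ be the sequence obtained from $s$ by adding $1$ to its $j$-th entry. We define maps $h_s\colon V\to\N$, for $s\in\N^k$, by recursion on $k$. Suppose that this has been done for all lengths smaller than $k$. For each $s\in\N^k$, apply Claim 2 with this $k$ and with
\[
\varepsilon_s:=2^{-k-s_k-2},\qquad\chi_s(v):=\big(h_{s|1}(v),\dots,h_{s|k-1}(v)\big),
\]
where $\chi_s$ is constant if $k=1$. Call the resulting objects $\tau_s$, $N_s(v)$ and $L_s(m)$. Then put
\begin{equation}\label{defh}
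h_s(v):=\max\Big(\{\tau_s(v),s_1,\dots,s_k\}\cup\{h_{s^{+j}}(w): j\le k,\ w\in N_{s|j}(v)\}\Big).
\end{equation}
This is a recursion on $v$ along $\prec$, performed simultaneously for all $s\in\N^k$. It is legitimate because the right-hand side involves only finitely many $w$, all of which precede $v$.

\claim{3}{If $t\in\N^\N$, $j\in\N$ and $w\in N_{t|j}(v)$, then $h_{t^{+j}|k}(w)\le h_{t|k}(v)$ for every $k\in\N$.}
For $k\ge j$ this is contained in \eqref{defh}. For $k<j$ we have $t^{+j}|k=t|k$, and equality holds because $\chi_{t|j}(w)=\chi_{t|j}(v)$.

\medskip
Given $b\in\N^\N$, define
\[
\Theta_b(v):=\{t\in\N^\N: h_{t|k}(v)\le b(k)\text{ for all }k\},\qquad A_b:=\{v\in V:\Theta_b(v)\ne\emptyset\}.
\]
By \eqref{defh}, $\Theta_b(v)$ is a closed subset of the compact space $\prod_k\{1,\dots,b(k)\}$. Hence, for $v\in A_b$, we can set
\[
c_b(v):=\min_{t\in\Theta_b(v)}\ \sum_{k\in\N}2^{-k-t_k}\in[0,1].
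\]

\claim{4}{If $A_b$ is infinite, then the functions $a_v:=\langle v,\cdot\rangle-c_b(v)$, $v\in A_b$, form a graded family.}
Fix $k$ and put
\[
\Sigma:=\{1,\dots,b(k)\}^k,\qquad L:=\sum_{s\in\Sigma}L_s(b(k)),\qquad\delta:=\min_{s\in\Sigma}\varepsilon_s .
\]
Let $x\in k\B$. At most $L$ elements of $V$ are exceptions in Claim 2 for $m=b(k)$ and some $s\in\Sigma$. Let $v\in A_b$ be none of them. Choose $t\in\Theta_b(v)$ attaining $c_b(v)$ and put $s:=t|k$. Since $h_s(v)\le b(k)$, we have $s\in\Sigma$ and $\tau_s(v)\le b(k)$. Thus there are $k$ elements $w\in N_s(v)$ with $\langle w,x\rangle\ge\langle v,x\rangle-\varepsilon_s$.

For each such $w$, Claim 3 gives $t^{+k}\in\Theta_b(w)$. Hence $w\in A_b$ and
\[
c_b(w)\le c_b(v)-2^{-k-t_k-1}=c_b(v)-2\varepsilon_s .
\]
Therefore $a_w(x)\ge a_v(x)+\delta$ for $k$ indices $w\in A_b$, which proves \eqref{graded}.

\claim{5}{The proposition holds.}
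Let $\mathbf 1:=(1,1,\dots)$. Since $|V|<\bb$, there is $b_0\in\N^\N$ such that each $v\in V$ satisfies $h_{\mathbf 1|k}(v)\le b_0(k)$ for all large $k$. Then $\mathbf 1\in\Theta_b(v)$ for some $b$ that differs from $b_0$ in finitely many entries. There are countably many such $b$, so countably many sets $A_b$ cover $V$. For the infinite ones, the required function is given by Claim 4 and Lemma \ref{smooth}. We split the finite ones into singletons $\{v\}$, for which the function $\langle v,\cdot\rangle$ works.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a)$\Rightarrow$(b): The function $f$ is the supremum of its continuous affine minorants. We identify these with the functionals $v\in(X\times\R)^*$ such that $\langle v,(x,1)\rangle\le f(x)$ for all $x$. This set of functionals has a dense subset $V$ with $|V|<\bb$, and $f(x)=\sigma_V(x,1)$. Write $V$ as a countable union of bounded sets and apply Proposition \ref{cover} to each of them. We obtain countably many sets $A_j$ covering $V$, and functions $g_j\in\Sm(X\times\R)$, with
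\[
\sigma_{A_j}(x,1)-\frac2n\le\frac1n\,g_j(nx,n)\le\sigma_{A_j}(x,1)\quad\text{for all }x\in X,\ n\in\N .
\]
Hence $f=\sup_if_i$ for a sequence $(f_i)$ in $\Sm(X)$. With $m_n:=n2^n$, the functions
\[
F_n:=\frac1{m_n}\log\Big(\frac1n\sum_{i\le n}e^{m_nf_i}\Big)-2^{1-n}
\]
belong to $\Sm(X)$ and satisfy $-3\cdot2^{-n}\le F_n-\max_{i\le n}f_i\le-2\cdot2^{-n}$. Thus they increase to $f$.

(b)$\Rightarrow$(c): Apply (b) to the function equal to $0$ on $C$ and to $+\infty$ elsewhere, and use Lemma \ref{sum}.

The implication (c)$\Rightarrow$(d) is trivial. Finally, suppose that (a) fails and that we are not in the excluded case. Then $\dens X\ge\max\{\bb,\aleph_2\}$, and (d) fails by Theorem \ref{large} below.
\end{proof}

\section{Convex cones with no smooth representation}\label{negative}

Both counterexamples of this section use the following setting. Let $(e_\alpha,e_\alpha^*)_{\alpha\in\Gamma}$ be a biorthogonal system in a Banach space $Y$. Let $P$ be the cone of finite linear combinations of the $e_\alpha$ with nonnegative coefficients. A functional is \emph{positive} if it is nonnegative on $P$. The next lemma attaches one new coordinate to each functional in a given list, and thereby turns a representation into a growth estimate.

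\begin{lemma}\label{cone}
Let $\Lambda\subset\Gamma$, and let $(v_\alpha)_{\alpha\in\Lambda}\subset Y^*$ be positive functionals with $\langle v_\alpha,e_\beta\rangle=0$ for all $\alpha,\beta\in\Lambda$. Suppose that the closed convex cone
\begin{equation}\label{defC}
C:=\{y\in Y:\langle e_\alpha^*+v_\alpha,y\rangle\le0\text{ for all }\alpha\in\Lambda\}
\end{equation}
is the set of minimizers of a continuous convex function $g\colon Y\to\R$ with $g(0)=0$. Then:
\begin{enumerate}[label=(\alph*)]
\item $g(y-z)\le g(y)$ for all $y\in Y$ and $z\in P$.
\item Each $v_\alpha$ is bounded on the set $S_g:=\{z\in\cl P: g(z)\le1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $c\in C$ and $0<\varepsilon<1$ we have $g((1-\varepsilon)y+c)\le(1-\varepsilon)g(y)+\varepsilon g(c/\varepsilon)=(1-\varepsilon)g(y)$. Hence $g(y+c)\le g(y)$. This proves (a), since $-P\subset C$.

Let $z\in S_g$ and $t:=\langle v_\alpha,z\rangle\ge0$. A direct substitution shows that $te_\alpha-z\in C$. Thus $g(te_\alpha)\le g(z)\le1$. Since $e_\alpha\notin C$, we have $g(e_\alpha)>0$. By convexity, $g(te_\alpha)\ge tg(e_\alpha)$ if $t\ge1$. Therefore $t\le\max\{1,1/g(e_\alpha)\}$.
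\end{proof}

We start with Hilbert spaces. The idea of moving by small orthogonal steps along which a function is nearly flat goes back to Wells \cite{We} and Nemirovskii and Semenov \cite{NS}, who studied obstructions to uniformly continuous second derivatives on $\ell_2$.

\begin{theorem}\label{hilbert}
Let $H$ be a Hilbert space with $\dens H\ge\nonM$, for instance with $\dens H\ge\cc$. Then $H$ contains a closed convex cone which is not the set of minimizers of any twice differentiable convex function.
\end{theorem}
\begin{proof}
Let $\Lambda\subset\ell_2$ be a nonmeager set of cardinality $\nonM$. Take an orthonormal system in $H$ indexed by the disjoint union of $\N$ and $\Lambda$, and let $Y$ be its closed span. For $\alpha=(\alpha_n)\in\Lambda$ put $v_\alpha:=\sum_n|\alpha_n|e_n$, and define $C$ by \eqref{defC}. Suppose that $C$ is the set of minimizers of a twice differentiable convex function on $H$. Let $g$ be its restriction to $Y$, normalized by $g(0)=0$.

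Let $Q:=\{\sum_nz_ne_n:(z_n)\in\ell_2,\ z_n\ge0\}$. By Lemma \ref{cone}, the map $z\mapsto\sum_n\alpha_nz_n$ is bounded on $S_g\cap Q$ for every $\alpha$ in the nonmeager set $\Lambda$. By the Banach--Steinhaus theorem, there is $R>0$ with $\|z\|<R$ for all $z\in S_g\cap Q$.

Order the nonempty closed set
\[
Z:=\{z\in Q:\|z\|\le R,\ g(z)\le\|z\|^2/R^2\}
\]
coordinatewise. If $z\le z'$ in $Q$, then $\|z'-z\|^2\le\|z'\|^2-\|z\|^2$. Hence every nonempty chain in $Z$ is a Cauchy net, and its limit is an upper bound in $Z$. By Zorn's lemma, $Z$ has a maximal element $z$. Since $g(z)\le1$, we have $\|z\|<R$.

By Taylor's formula, $g(z+h)-g(z-h)=2Dg(z)h+o(\|h\|^2)$. Fix $t\in(0,R-\|z\|)$ so small that the remainder is at most $t^2/(2R^2)$ whenever $\|h\|=t$. Since $Dg(z)e_n\to0$, there is $n$ with $2t\,Dg(z)e_n\le t^2/(2R^2)$. By Lemma \ref{cone}(a),
\[
g(z+te_n)\le g(z-te_n)+\frac{t^2}{R^2}\le g(z)+\frac{t^2}{R^2}\le\frac{\|z+te_n\|^2}{R^2}.
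\]
Thus $z+te_n\in Z$, which contradicts maximality.
\end{proof}

\begin{corollary}\label{independence}
Let $m\in\{2,3,\dots,\infty\}$. For a Hilbert space $H$, consider the statement that every nonempty closed convex subset of $H$ is the set of minimizers of a $C^m$ convex function.
\begin{enumerate}[label=(\alph*)]
\item Under Martin's axiom, the statement holds if and only if $\dens H<\cc$.
\item For $H=\ell_2(\omega_1)$, the statement is independent of ZFC, provided that ZFC is consistent.
\end{enumerate}
\end{corollary}
\begin{proof}
Martin's axiom gives $\bb=\nonM=\cc$. So (a) follows from Theorem \ref{hilbert} and the implication (a)$\Rightarrow$(c) of Theorem \ref{main}. For (b), apply (a) with $\cc=\aleph_1$ and with $\cc>\aleph_1$.
\end{proof}

The next result completes the proof of Theorem \ref{main}.

\begin{theorem}\label{large}
Let $X$ be superreflexive with $\dens X\ge\max\{\bb,\aleph_2\}$, and let $q$ be as in Proposition \ref{super}. Then $X$ contains a closed convex cone which is not the set of minimizers of any $C^{q+1}$ convex function whose derivative of order $q+1$ is bounded on bounded sets.
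\end{theorem}
\begin{proof}
Put $\lambda:=\max\{\bb,\aleph_2\}$, which is a regular cardinal. We choose unit vectors $(e_\beta)_{\beta<\lambda}$ by Mazur's procedure. At step $\beta$, the span of the earlier vectors is $1$-normed by fewer than $\lambda$ functionals. Their span is not dense in $X^*$, so by reflexivity they all vanish at some unit vector $e_\beta$. Thus $\|y\|\le\|y+te_\beta\|$ for all $t\in\R$ and all $y$ in the span of the earlier vectors.

Let $Y$ be the closed span of the $e_\beta$. For a finitely supported vector $y$ and an interval $I\subset\lambda$, let $y|_I$ be the part of $y$ with indices in $I$. Then $\|y|_{[0,\beta)}\|\le\|y\|$ and $\|y|_I\|\le2\|y\|$. In particular, the coordinate functionals $e_\beta^*$ are continuous. By Proposition \ref{super},
\begin{equation}\label{lower}
\sum_k\|y|_{I_k}\|^q\le K\|y\|^q
\end{equation}
whenever the $I_k$ are disjoint intervals covering the support of $y$. Moreover, each $y^*\in Y^*$ vanishes at all but countably many $e_\beta$, because normalized basic sequences in a reflexive space are weakly null.

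\claim{1}{For every ladder $\ell=(\gamma_i)$ and every $n\in\N$, there are a vector $y=y_{\ell,n}\in P$, supported in $\bigcup_i[\gamma_i,\gamma_{i+1})$, and a positive functional $y^*=y^*_{\ell,n}$ such that
\[
\|y\|\le8,\qquad\|y|_{[\gamma_i,\gamma_{i+1})}\|\le\frac1n\ \text{ for all }i,\qquad\|y^*\|\le1,\qquad\langle y^*,y\rangle\ge\frac12 .
\]}
For an orthonormal system one can take $y=y^*=\frac1n\sum_{i\le n^2}e_{\gamma_i}$. In general, consider the sublinear function $\rho(y):=\inf_{z\in P}\|y+z\|$. It is at most the norm, it vanishes on $-P$, and $\rho(y)\le\rho(y+z)$ for $z\in P$. Every linear functional below $\rho$ is positive and has norm at most $1$. By the Hahn--Banach theorem, it suffices to find $y$ as in the claim with $\rho(y)\ge1/2$.

Put $\eta:=1/(8n)$, $J:=32n$ and $d:=K(4/\eta)^q$, and fix an integer $N\ge K(4d+1)^q$. For $F=\{i_0<\dots<i_N\}\subset\N$, let
\[
u_F:=\sum_{k=0}^{N-1}e_{\gamma_{i_k}},\qquad I_k(F):=[\gamma_{i_k},\gamma_{i_{k+1}})\quad(0\le k<N).
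\]
Every vector in $u_F+P$ has $N$ coordinates which are at least $1$. Hence \eqref{lower} gives $\rho(u_F)\ge4d+1$. Also, $\rho(u_F)\le N$. Choose a vector in $u_F+P$ of norm at most $2\rho(u_F)$ and restrict it to $[\gamma_{i_0},\gamma_{i_N})$. We obtain $y_F\in u_F+P$ with $\|y_F\|\le4\rho(u_F)$. By \eqref{lower}, the set
\[
B_F:=\{k:\|y_F|_{I_k(F)}\|>\eta\rho(u_F)\}
\]
has at most $d$ elements. By Ramsey's theorem, there is an infinite set $\mathbb M\subset\N$ such that $B_F$ and the integer part of $\rho(u_F)$ take constant values $B$ and $r$ for $F\subset\mathbb M$. For these $F$ we have $4d\le r\le\rho(u_F)\le2r$.

Join $k$ to $k+1$ whenever $k\in B$. This splits $\{0,\dots,N\}$ into consecutive groups, and at most $2d$ indices lie in groups with more than one element. We choose the entries of sets $F_1,\dots,F_J\subset\mathbb M$ group by group, from left to right, taking each new entry larger than all the previous ones. For a group $\{k\}$, we choose one entry $i_k$, common to all the sets. For a larger group, we choose first all the corresponding entries of $F_1$, then those of $F_2$, and so on. In this way, the intervals $I_k(F_j)$ with $k\in B$ and $j\le J$ are pairwise disjoint. Define
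\[
y:=\frac1{Jr}\sum_{j\le J}y_{F_j}.
\]
Then $\|y\|\le8$. Let $u$ be the sum of the vectors $e_{\gamma_{i_k}}$ over the groups $\{k\}$ with $k<N$. We have $ry\in u+P$, and so
\[
r\rho(y)\ge\rho(u)\ge\rho(u_{F_1})-2d\ge r/2 .
\]
Finally, let $I=[\gamma_i,\gamma_{i+1})$. For each $j$, either $y_{F_j}|_I=0$ or $I\subset I_k(F_j)$ for some $k$. The latter happens with $k\in B$ for at most one $j$, and for that $j$ we have $\|y_{F_j}|_I\|\le16r$. For the other $j$ we have $\|y_{F_j}|_I\|\le4\eta r$. Hence $\|y|_I\|\le4\eta+16/J=1/n$.

\claim{2}{There are a guessing set $\mathcal L$ of at most $\lambda$ ladders and a set $\Lambda\subset\lambda$ with $|\Lambda|=\lambda$, such that $\langle y^*_{\ell,n},e_\alpha\rangle=0$ for all $\ell\in\mathcal L$, $n\in\N$ and $\alpha\in\Lambda$.}
Let $\mathcal L'$ be given by Proposition \ref{guess}. Partition $\lambda$ into sets $\Lambda_\xi$, $\xi<\omega_1$, each of cardinality $\lambda$. Let $\mathcal L_\xi$ consist of those $\ell\in\mathcal L'$ for which $\langle y^*_{\ell,n},e_\alpha\rangle=0$ for all $n$ and all $\alpha\in\Lambda_\xi$. Since functionals have countable support, $\mathcal L'=\bigcup_\xi\mathcal L_\xi$. Suppose that for each $\xi$ some club $E_\xi$ contains no ladder from $\mathcal L_\xi$. Then the club $\bigcap_\xi E_\xi$ contains no ladder from $\mathcal L'$, which is impossible. Hence some $\mathcal L_\xi$ is guessing.

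\medskip
Fix an unbounded set $\mathcal U\subset\N^\N$ of cardinality $\bb$. There are at most $\lambda$ functionals
\[
v_{\ell,u}:=\sum_{k\in\N}2^{-k}y^*_{\ell,u(k)},\qquad\ell\in\mathcal L,\ u\in\mathcal U.
\]
List them as $(v_\alpha)_{\alpha\in\Lambda}$, with repetitions allowed, and define $C$ by \eqref{defC}. Suppose that $C$ is the set of minimizers of a function as in the statement. Let $g$ be its restriction to $Y$, normalized by $g(0)=0$, and put $\kappa_R:=\sup_{\|y\|\le8R}\|D^{q+1}g(y)\|$.

\claim{3}{There is $\ell\in\mathcal L$ such that
\begin{equation}\label{walk}
g(Ry_{\ell,n})\le\frac{8^qK\kappa_RR^{q+1}}{n}\quad\text{for all }R>0,\ n\in\N .
\end{equation}}
For $\beta<\lambda$, there are fewer than $\lambda$ rational linear combinations $z$ of $(e_\xi)_{\xi\le\beta}$, and each $Dg(z)$ has countable support. Since $\lambda$ is regular, all these supports lie below some $\phi(\beta)<\lambda$. The nonzero limit ordinals $\gamma<\lambda$ with $\phi(\beta)<\gamma$ for all $\beta<\gamma$ form a club. Choose $\ell=(\gamma_i)\in\mathcal L$ inside it. By the continuity of $Dg$,
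\begin{equation}\label{free}
Dg(z)e_\alpha=0\quad\text{if }z\in\operatorname{span}\{e_\xi:\xi<\gamma_i\}\text{ and }\alpha\ge\gamma_i .
\end{equation}
Write $y:=y_{\ell,n}$, $y_i:=y|_{[\gamma_i,\gamma_{i+1})}$ and $z_i:=y|_{[0,\gamma_i)}$. Then $z_1=0$, $z_{i+1}=z_i+y_i$, $\|z_i\|\le8$, and $z_i=y$ for large $i$.

Consider the convex function $\psi(t):=g(Rz_i+tRy_i)$. By \eqref{free}, $\psi'(0)=0$, so $\psi$ attains its minimum at $0$. By Lemma \ref{cone}(a), $\psi(t)\le\psi(0)$ for $t\le0$. Thus $\psi$ is constant on $(-\infty,0]$, and its derivatives of orders $1,\dots,q$ vanish at $0$. Taylor's formula gives
\[
g(Rz_{i+1})-g(Rz_i)\le\kappa_RR^{q+1}\|y_i\|^{q+1}\le\frac{\kappa_RR^{q+1}}{n}\,\|y_i\|^q .
\]
Summing over $i$ and using \eqref{lower}, we obtain \eqref{walk}.

\claim{4}{Theorem \ref{large} holds.}
By \eqref{walk}, there is $b\in\N^\N$ such that $4^ky_{\ell,n}\in S_g$ whenever $n\ge b(k)$. Choose $u\in\mathcal U$ with $u(k)>b(k)$ for infinitely many $k$. For these $k$, the vector $4^ky_{\ell,u(k)}$ belongs to $S_g$. Since all the functionals $y^*_{\ell,n}$ are positive,
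\[
\langle v_{\ell,u},4^ky_{\ell,u(k)}\rangle\ge2^{-k}4^k\langle y^*_{\ell,u(k)},y_{\ell,u(k)}\rangle\ge2^{k-1}.
\]
Hence $v_{\ell,u}$ is unbounded on $S_g$, which contradicts Lemma \ref{cone}(b).
\end{proof}

\begin{remark}
In separable spaces, each derivative of positive order of the representing function can be taken bounded on the whole space (see \cite[Corollary 3.4]{GPV}). This fails in every superreflexive space of density at least $\aleph_2$, whatever the value of $\bb$. Indeed, if $\kappa_R$ grows at most polynomially in $R$, then the sequence $b$ in Claim 4 can be chosen to grow at most exponentially. The proof then works with $\lambda=\aleph_2$ and with $\mathcal U$ replaced by the single sequence $u(k)=2^{k^2}$.
\end{remark}

\section{Integrable selections as minimizers of smooth convex functionals}\label{selections}

Let $(\Omega,\mathcal A,\mu)$ be a complete finite measure space and $X$ a separable Banach space. A multifunction $M\colon\Omega\tto X$ with nonempty closed values is \emph{measurable} if $\omega\mapsto d(x,M(\omega))$ is measurable for every $x\in X$. Its set of $p$-integrable selections is denoted by $S_M^p$. The space $L^p(\Omega,X)$ may have arbitrarily large density. Nevertheless, Lemma \ref{smooth} allows us to represent these sets.

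\begin{theorem}\label{select}
Let $p\in(1,+\infty]$, and let $M\colon\Omega\tto X$ be a measurable multifunction with nonempty closed convex values and $S_M^p\ne\emptyset$. Then $S_M^p$ is representable in $L^p(\Omega,X)$.
\end{theorem}
\begin{proof}
Put $r:=\min\{p,2\}$ and $r':=r/(r-1)$. By Lemma \ref{sum}, a nonempty countable intersection of preimages of representable sets under continuous affine maps is representable.

\claim{1}{For every set $\Gamma$, the cone of nonpositive functions is representable in $L^r(\{-1,1\}^\Gamma)$, for the usual product probability.}
For finite $E\subset\Gamma$, let $\hat x(E):=\int x(\omega)\prod_{\gamma\in E}\omega_\gamma\,d\omega$. The Hausdorff--Young inequality states that $\sum_E|\hat x(E)|^{r'}\le\|x\|_r^{r'}$. For finite $F\subset\Gamma$ and $s\in\{-1,1\}^F$, the mean of $x$ on the cylinder determined by $s$ is
\[
m_s(x)=\sum_{E\subset F}\hat x(E)\prod_{\gamma\in E}s_\gamma .
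\]
We have $x\le0$ a.e. if and only if all these means are nonpositive.

Fix $n\in\N$. We check that the family $a_{s,j}:=m_s-2|F|+2^{-j}$, where $|F|\le n$, $s\in\{-1,1\}^F$ and $j\in\N$, is graded. Let $x\in k\B$, and let $D$ be the union of the sets $E$ with $|E|\le n$ and $|\hat x(E)|>2^{-n}$. Then $|D|\le n(2^nk)^{r'}$.

If $F$ contains some $\gamma\notin D$, let $s'$ be the restriction of $s$ to $F\setminus\{\gamma\}$. Then $|m_s(x)-m_{s'}(x)|\le1/2$, so $a_{s',j'}(x)\ge a_{s,j}(x)+1$ for every $j'$. If $j>k$, then $a_{s,j'}(x)\ge a_{s,j}(x)+2^{-k-1}$ for every $j'\le k$. At most $k3^{|D|}$ pairs $(s,j)$ fall under neither case, which proves \eqref{graded}.

Let $g_n$ be given by Lemma \ref{smooth} for this family, and put $\sigma_n:=\sup_{|F|\le n,\,s}m_s$. Then $\sigma_n-2n-1\le g_n\le\sigma_n+1$. Hence the cone equals $\{x:g_n(ix)\le1\text{ for all }i,n\in\N\}$, and Lemma \ref{sum} applies.

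\claim{2}{The cone of nonpositive functions is representable in $L^r(\Omega,\R)$.}
We use Maharam's theorem \cite{Ma}. Up to a null set, $\Omega$ is a countable disjoint union of measurable sets $\Omega_i$ whose normalized measure algebras are isomorphic to those of products $\{-1,1\}^{\Gamma_i}$. Here $\Gamma_i=\emptyset$ for an atom. These isomorphisms induce order isomorphisms of the corresponding $L^r$ spaces. Since $x\le0$ if and only if $x|_{\Omega_i}\le0$ for all $i$, the claim follows from Claim 1.

\claim{3}{Theorem \ref{select} holds.}
Let $(x_n)$ be dense in $X$ and put $d_n(\omega):=d(x_n,M(\omega))$. Since $S_M^p\ne\emptyset$, we have $d_n\in L^p(\Omega,\R)$. The subdifferential of $d(\cdot,M(\omega))$ at $x_n$ is the nonempty set
\[
\{z\in\B_{X^*}:\langle z,x_m-x_n\rangle\le d_m(\omega)-d_n(\omega)\text{ for all }m\in\N\}.
\]
This defines a multifunction with measurable graph into the weak$^*$ compact metrizable space $\B_{X^*}$. By the Yankov--von Neumann--Aumann theorem \cite[Theorem III.22]{CV}, it has a measurable selection $z_n$. The density of $(x_n)$ gives
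\[
d(x,M(\omega))=\sup_n\big(\langle z_n(\omega),x-x_n\rangle+d_n(\omega)\big)\quad\text{for all }(\omega,x)\in\Omega\times X .
\]
The maps $T_n\colon L^p(\Omega,X)\to L^r(\Omega,\R)$ given by $(T_nx)(\omega):=\langle z_n(\omega),x(\omega)-x_n\rangle+d_n(\omega)$ are continuous and affine. Since $S_M^p=\{x:T_nx\le0\text{ for all }n\}$, the result follows from Claim 2.
\end{proof}

\begin{remark}
It is asserted in \cite[Theorem 5.1]{GPV} that $S_M^p$ is the zero set of a $C^\infty$ integral functional $\mathcal I_\varphi(x)=\int_\Omega\varphi_\omega(x(\omega))\,d\mu$ with $\varphi\ge0$. For $p<+\infty$, the integral form cannot be achieved in general. Take the Lebesgue measure on $[0,1]$ and $M\equiv(-\infty,0]$. Suppose that such a functional is of class $C^m$ with $m\ge p$. Its Taylor polynomial of order $m$ at $0$ vanishes on the convex cone $S_M^p$, which spans $L^p$, so it vanishes identically. Hence $\mathcal I_\varphi(1_E)=o(\mu(E))$ as $\mu(E)\to0$. On the other hand, $\mathcal I_\varphi(1_E)=\int_E\varphi_\omega(1)\,d\mu$ and $\varphi_\omega(1)>0$ a.e., which is a contradiction. Theorem \ref{select} shows that the representation itself remains true.
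\end{remark}

\section{Examples in optimization theory}\label{examples}

We now interpret the results for two classes of constraints.

\begin{example}[Infinite systems of linear constraints]
Let $X$ be a superreflexive space of any density, and consider a feasible problem
\[
\min\psi(x)\quad\text{s.t.}\quad\langle v_i,x\rangle\le\beta_i\ \text{ for all }i\in I .
\]
Suppose that $|I|<\bb$. After rescaling, Proposition \ref{cover} applies to the functionals $(v_i,-\beta_i)$ on $X\times\R$. The feasible set is then $\{x:g_j(nx,n)\le0\text{ for all }j,n\}$. By Lemma \ref{sum}, the whole system is equivalent to one constraint $\varphi(x)\le0$ with $0\le\varphi\in\Sm(X)$. The relaxed sets $\{\varphi\le1/k\}$ decrease to the feasible set. They have $C^\infty$ boundaries, and their normal cones at boundary points are generated by $D\varphi$. The cone of Theorem \ref{hilbert} shows that, for $|I|=\cc$, there may be no equivalent $C^2$ convex constraint. Indeed, such a constraint $\varphi\le0$ would give the representation $\theta\circ\varphi$.
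\end{example}

\begin{example}[Constraints in stochastic programming]
Let $\Omega=\{-1,1\}^{[0,1]}$ with the product probability, and let the decision be $y\in L^2(\Omega,\R)$. This is a Hilbert space of density $\cc$. By Theorem \ref{select}, a feasible almost sure constraint $y(\omega)\in M(\omega)$, with $M$ measurable and closed convex valued, is equivalent to one $C^\infty$ convex constraint. By Theorem \ref{hilbert} and the separation theorem, some system of expectation constraints $\mathbb E[\xi_iy]\le0$, $i\in I$, is not equivalent to any $C^2$ convex constraint.
\end{example}

\section{Concluding remarks}

Among superreflexive spaces, smooth convex representation of all closed convex sets depends on whether the density is below $\bb$. Separability is the smallest case of this condition. Sets of $p$-integrable selections, $p>1$, are representable at every density.

Two questions are not settled here. First, we do not know whether (d) implies (a) in Theorem \ref{main} when $\dens X=\bb=\aleph_1$. For Hilbert spaces, Theorem \ref{hilbert} shows that it does if $\nonM=\aleph_1$, and in particular under the continuum hypothesis. Second, if no bound is imposed on the derivatives, our results place the least density of a Hilbert space in which $C^\infty$ representation fails between $\bb$ and $\nonM$. We do not know its value when these two cardinals differ.

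\end{document}
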